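# Conditional Hardness of Approximation-Stable Clustering for Hypergraph, Directed, Vertex and Normalized Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every $c$-approximate solution of a clustering objective is $\epsilon$-close to an unknown target. Balcan, Blum and Gupta showed that for $k$-median and $k$-means this suffices to find the target with error $O(\epsilon)$, for every constant $c>1$. They later asked whether the same holds for partitioning objectives such as sparsest cut, even when $c$ is a large constant.

We give a negative answer for three forms of two-way sparsest cut: hypergraph cuts, directed cuts and vertex cuts. For *all* constants $c>1$ and $\epsilon>0$, no polynomial-time algorithm guarantees any fixed error below $1/4$, unless NP has randomized algorithms running in time $2^{N^\delta}$ for every $\delta>0$. The main tool is an isolation theorem for expansion: sparse cuts remain hard to detect even when all of them are tiny.

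For edge cuts in undirected graphs, we obtain the same error bound for normalized cut when $c<3$, and for three-way ratio cut for every $c$, by reductions from the constant-factor gap problem for sparsest cut. All of our results allow target clusters of arbitrary sizes. Two-way sparsest edge cut in undirected graphs remains open.

## 1 Introduction

A clustering objective is usually a stand-in for something that cannot be measured, namely the distance to the correct clustering. Balcan, Blum and Gupta [BBG09] took this role seriously. If every $c$-approximation to the $k$-median or $k$-means objective is $\epsilon$-close to the target, then their algorithms get $O(\epsilon)$-close, even when $c$-approximation is NP-hard.

It is natural to ask whether this is a general principle or a special feature of metric objectives. The test case proposed in [Bal09, BBG13] is graph partitioning, and sparsest cut in particular. The known inapproximability results do not answer the question, since the lesson of [BBG09] is that the target may be easy to find while the objective is hard to approximate.

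We show that the principle fails for hypergraph, directed and vertex sparsest cut, with only two clusters (Theorems 10 and 11). Assume that NP has no subexponential-time randomized algorithms. Then, however large the constant $c$ and however small the constant $\epsilon$, no efficient algorithm guarantees error $0.24$. Under the randomized Exponential Time Hypothesis (ETH), this remains true when $c$ and $1/\epsilon$ grow as a small power of $\log n$.

The difficulty is that a reduction must control *all* near-optimal cuts, in satisfiable as well as unsatisfiable instances. Our isolation theorem (Theorem 3) provides this control. It turns a system of equations with no solution into an expander. It turns a system with one solution into a hypergraph that has a very sparse cut, but in which every cut with two non-tiny sides still expands.

For edge cuts in undirected graphs we prove less. Two short reductions from the gap version of sparsest cut give hardness for normalized cut with $c<3$, and for three-way ratio cut with any $c$ (Theorems 12 and 13).

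Our results have two main limitations. First, we do not settle two-way sparsest edge cut in undirected graphs, the example named in [Bal09, BBG13]. Second, our reductions distinguish a target with two large clusters from a target with only one. They therefore say nothing about instances in which all target clusters are promised to be large.

### 1.1 Related Work

**Work on approximation stability:** The algorithms of [BBG09] were extended to more general min-sum instances and to correlation clustering in [BB09]; see [BHW16] for $k$-center. The lower bounds of [BBG09] concern approximating the objective, or recovering the target when $c=1$. Kwok et al. [KLL+13] show that an eigenvalue gap implies approximation stability for conductance. We know of no earlier work ruling out $O(\epsilon)$ error at constant $c>1$ for the objectives studied here.

**Work on other notions of stability:** Bilu and Linial [BL12] require the optimum to survive perturbations of the weights. Lower bounds for that notion appear in [MMV14] for Max Cut, and, by way of instances with unique solutions, in [BHW16, FKS19] for center-based clustering.

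**Work on hardness of expansion:** Ambühl et al. [AMS11] ruled out a PTAS for sparsest cut under the complexity assumption that we use, building on Khot's quasi-random PCP [Kho06]. Larger gaps follow from the Small-Set Expansion Hypothesis [RST12, LRV13]. A recent preprint [Ope26] proves NP-hardness for every constant factor; we use it only in Section 5. These gap theorems assert that a satisfiable instance has a sparse cut, but place no restriction on its other cuts.

**Techniques that we borrow:** Section 3.2 is a self-contained quasi-random PCP in the sense of [Kho06], whose use for partitioning goes back to Feige [Fei02]. Its analysis combines a replacement argument as in [Mos10] with direct sum testing as in [DDG+17]. The code in Section 3.1 uses the rank-one idea of Austrin and Khot [AK14]. Unordered tuples appear in [RST12], and vertices built from many rare conjunctions appear in [Ope26]. The main new step is in Section 3.3, where each coordinate of a tuple controls the tests applied to all the others.

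## 2 Definitions and Preliminaries

We write $\mu$ for the uniform probability measure on the finite set under discussion. A two-way clustering of an $n$-point set $V$ is given by a nonempty proper subset $S$. Its *sparsity* is
$$\Phi(S)=\frac{\mathrm{cut}(S)}{\mu(S)(1-\mu(S))},$$
and OPT is the minimum sparsity. We consider three meanings of $\mathrm{cut}(S)$.

- *Hypergraph cuts:* the total weight of hyperedges meeting both $S$ and $V\setminus S$. Undirected edge cuts are a special case.
- *Directed cuts:* the total weight of arcs leaving $S$.
- *Vertex cuts:* the number of vertices outside $S$ with a neighbor in $S$, in an unweighted undirected graph.

The distance between two clusterings is the fraction of points on which they differ under the best matching of clusters. For two-way clusterings this is $dist(S,S')=\min\{\mu(S\triangle S'),1-\mu(S\triangle S')\}$. Let $bal(S)=\min\{\mu(S),1-\mu(S)\}$.

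**Property 1 (The $(c,\epsilon)$-property [BBG09])** *An instance has the $(c,\epsilon)$-property with respect to a target clustering if every clustering of value at most $c\cdot\mathrm{OPT}$ is within distance $\epsilon$ of the target.*

An algorithm *achieves error $\lambda$* if, on every such instance, its output is within distance $\lambda$ of the target with probability at least $2/3$. It may know $c$ and $\epsilon$.

A *cube* in a vector space over $\mathbb F_2$ is a list $(p+\sum_{i\in I}h_i)_{I\subseteq[d+1]}$, where the degree $d$ will be fixed below. In a *random cube*, $p$ and the $h_i$ are independent and uniform. A *random punctured cube around $p$* fixes $p$ and omits $I=\emptyset$. In both cases the listed points are uniform and pairwise independent. A function on tuples is *symmetric* if it is invariant under permuting the coordinates.

**Fact 2** *We use the following standard facts.*

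(a) *[VV86] Every language in NP has a randomized polynomial-time reduction to systems of quadratic equations over $\mathbb F_2$. Non-members give systems with no solution. Members give systems with exactly one solution with inverse polynomial probability.*

(b) *A nonzero polynomial function of degree at most $d$ over $\mathbb F_2$ is nonzero on at least a $2^{-d}$ fraction of its inputs. Its sum over any cube is zero.*

(c) *[AKK+05, BKS+10] If a function $\mathbb F_2^j\to\mathbb F_2$ sums to zero on a random cube with probability $1-\xi$, then it is $O_d(\xi)$-close to a polynomial of degree at most $d$, regardless of $j$.*

(d) *If $f:X^j\to[0,1]$ is symmetric, then $\mathrm{Var}(\mathbb E[f\mid x_1])\le 1/(4j)$.*

Part (d) holds because the $j$ functions $\mathbb E[f\mid x_i]-\mathbb Ef$ have equal norms and are projections of $f-\mathbb Ef$ onto orthogonal subspaces.

### 2.1 Two Easy Reductions, and Why They Do Not Suffice

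- One might place a hard instance on a known $\epsilon$ fraction of the points, and let the existence of a sparse set there determine the target. This works for three clusters (Theorem 13). For two clusters it fails. The minimum of $\mathrm{cut}(S)/|S|$ over the subsets of a given set can be found by submodular minimization, and for small sets this determines the best sparsity up to a factor $1+O(\epsilon)$. So the *location* of the small sparse set must itself be hard to find.

- One might apply Fact 2(a) before a known gap reduction. However, uniqueness of the witness does not by itself restrict the sparse cuts. There could be many small sparse sets whose union is a large one.

## 3 The Hypergraph Sparsest Cut Problem

Most of this section proves the following theorem. Section 3.5 then derives the hardness of recovering the target.

**Theorem 3 (Isolation)** *For every $\delta>0$ there are a constant $b$ and a deterministic reduction with the following behavior. Its input is a quadratic system over $\mathbb F_2$ of size $N$ and a power of two $K\ge2$. In time $2^{O(K^bN^\delta)}$ it outputs a connected hypergraph, whose weights are fractions with a common denominator written in unary, such that:*

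(a) *if the system has no solution, then every cut has $\Phi(S)\ge K$;*

(b) *if it has exactly one solution, then some cut has $\Phi(S)\le1$, while every cut with $bal(S)\ge1/K$ has $\Phi(S)\ge K$.*

Throughout, we assume that the system has at most one solution. We fix an integer $d\ge2$, large in terms of $\delta$. "Constant" means depending only on $d$.

### 3.1 Encoding the Solution

**A code with one light word.** Add a variable $s_0$ that represents the constant $1$. Consider the symmetric binary matrices $\Gamma$ that satisfy $\Gamma_{ii}=\Gamma_{0i}$ for all $i$, and that satisfy the given equations when $s_is_j$, $s_i$ and $1$ are replaced by $\Gamma_{ij}$, $\Gamma_{0i}$ and $\Gamma_{00}$. They form a linear space. A rank-one member has the form $ss^{\mathsf T}$ with $s\ne0$, and the conditions $s_i=s_0s_i$ force $s_0=1$. So the rank-one members correspond exactly to the solutions.

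By [NN93] we can construct vectors $g_1,\dots,g_\ell$, with $\ell=\mathrm{poly}(N)$, such that every nonzero linear form equals $1$ on a fraction of them between $0.49$ and $0.51$. Encode $\Gamma$ by the $\ell^2$ bits $g_i^{\mathsf T}\Gamma g_j$, and call the fraction of ones its *weight*.

If $\Gamma$ has rank one, its weight is at most $0.51^2<0.27$. If its rank is at least two, take two independent linear forms among the coordinates of $g^{\mathsf T}\Gamma$, together with their sum. Either none or two of these three forms equal $1$, so $g_i^{\mathsf T}\Gamma\neq0$ for at least a $\frac32\cdot0.49$ fraction of the $i$. The weight is then at least $\frac32\cdot0.49^2>0.36$.

Append the bit $\Gamma_{00}$ as a special coordinate $o$. Then pad with zeros so that the coordinates are indexed by $[m]^d$, where $m=\lceil(\ell^2+1)^{1/d}\rceil$. We choose $d$ so that $m^3=O(N^\delta)$. Let $H$ be a square matrix whose kernel is the resulting code.

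**A polynomial encoding.** Let $\Omega=(\mathbb F_2^m)^d\times(\mathbb F_2^{m\times m\times m})^d\times\mathbb F_2$. For a codeword $y$, define a polynomial on $\Omega$ by
$$w_y(u,v,z)=\sum_{l}y_l\prod_{h=1}^d u_h[l_h]+\sum_{i,j,l}H_{ij}\,y_l\prod_{h=1}^d v_h[i_h,j_h,l_h]+y_oz,$$
where $i,j,l$ range over $[m]^d$. Let $\mathcal P$ be the space of all polynomials $w$ on $\Omega$ of degree at most $d$ with $w(0)=0$.

For a constant $r$ chosen later, let $\mathcal A=\Omega^r$. We call its elements *claims*. For $w\in\mathcal P$ put $w^\oplus(a)=\sum_{j=1}^r w(a_j)$.

If the system has a solution, let $w_*$ be the polynomial of its codeword. The set of *true* claims is then $T=\{a:w_*^\oplus(a)=1\}$. This codeword has $y_o=1$, so the term $y_oz$ gives $\mu(T)=1/2$. If there is no solution, let $T=\emptyset$. Claims outside $T$ are *false*.

A *check* is a list of four elements of $\mathcal A$. A polynomial $w$ *violates* it if the four values of $w^\oplus$ sum to $1$.

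**Lemma 4** *There is a constant $\sigma>0$, independent of $r$, such that for each claim $a$ we can construct a distribution on checks whose violation probability $\mathrm{viol}_a$ satisfies:*

(a) *if $a$ is true, then $\mathrm{viol}_a(w_*)\le0.27\sigma$;*

(b) *if $a$ is false, then $\mathrm{viol}_a(w)\ge0.36\sigma$ for every nonzero $w\in\mathcal P$.*

**Proof:** Given $w\in\mathcal P$, write $Y(u)=w(u,0,0)$ and $R(v)=w(0,v,0)$. For $l\in[m]^d$, let $e_l$ be the corresponding tuple of unit vectors. Let $\hat H(\alpha,\beta)=\sum_{i,j}H_{ij}\prod_h\alpha_h[i_h]\beta_h[j_h]$, and let $\mathrm{Id}$ be the $m\times m$ identity matrix. Consider these $2d+4$ identities:

1. $w(u,v,z)=Y(u)+R(v)+zY(e_o)$.
2. Each of $Y$ and $R$ is additive in each of its $d$ arguments.
3. $R(\alpha_1\otimes\beta_1\otimes u_1,\dots,\alpha_d\otimes\beta_d\otimes u_d)=\hat H(\alpha,\beta)Y(u)$.
4. $R(\alpha_1\otimes \mathrm{Id},\dots,\alpha_d\otimes \mathrm{Id})=0$.
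5. $w^\oplus(a)=Y(e_o)$.

Once its free variables are set, each identity is a check. To see this, identify $p\in\Omega$ with $(p,0,\dots,0)\in\mathcal A$ and pad the list with zeros.

Let $\sigma=2^{-3d}/(4d+8)$. With probability $\sigma$, check that $Y(e_l)=0$ for a random one of the $\ell^2$ original coordinates $l$. Otherwise check a random identity at a random setting of its variables. Part (a) follows, since $w_*$ satisfies all the identities when $a$ is true.

For (b), each identity has degree at most $3d$ in its free variables. If one fails somewhere, then Fact 2(b) gives $\mathrm{viol}_a(w)\ge(1-\sigma)2^{-3d}/(2d+4)\ge\sigma$.

Suppose instead that all of them hold. By item 2, $Y$ and $R$ are multilinear forms; let $y$ be the coefficient vector of $Y$. Item 3 forces the coefficients of $R$ to be $H_{ij}y_l$. Item 4 then gives $Hy=0$, and item 1 gives $w=w_y$. Since $a$ is false, item 5 shows that $y$ is not the codeword of a solution. As $y\ne0$, its weight is at least $0.36$. ■

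The claim $a$ changes the checks, but it does not change the encoding. In particular, $T$ is the same set for every $a$.

### 3.2 From Checks to Set Families

Let $q=2^{d+1}$ and $q'=4(q-1)$; both are even. Set $r=256^L$. Here $o(1)$ denotes a quantity tending to zero as $L\to\infty$, uniformly in everything except $d$. We define two random lists of claims, viewed as the rows of an array with $r$ columns.

**Test 1** ($q$ rows)

**Step 1:** Choose $s$ uniformly from $\{r/4,r/4^2,\dots,r/4^L\}$.

**Step 2:** Choose a random cube $A_1,\dots,A_q$ in $\Omega^{r-s}$, and independent uniform $B^0,B^1\in\Omega^s$. For $\omega\in\mathbb F_2^s$, let $B^\omega$ be the tuple whose $j$th entry is $B_j^{\omega_j}$.

**Step 3:** Choose $\omega^{(1)},\dots,\omega^{(q)}\in\mathbb F_2^s$ uniformly subject to having sum zero. Row $i$ is $(A_i,B^{\omega^{(i)}})$.

**Test 2** (for a claim $a$; $q'$ rows)

**Step 1:** Draw a check from the distribution of Lemma 4.

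**Step 2:** Independently for each column $j$, draw a random punctured cube around the $j$th entry of each of the check's four members. Place these $q'$ points in column $j$ in random order.

In both tests each row is uniform on $\mathcal A$. For symmetric $f:\mathcal A\to[0,1]$, define
$$\mathrm{adv}(f)=\mathbb E_{\text{Test 1}}\prod_i f(\mathrm{row}_i)-(\mathbb Ef)^q,\qquad \mathrm{adv}_a(f)=\mathbb E_{\text{Test 2}}\prod_i f(\mathrm{row}_i)-(\mathbb Ef)^{q'}.$$

A *direct sum of $w$*, for nonzero $w\in\mathcal P$, is either of the functions $w^\oplus$ and $w^\oplus+1$, viewed as $\{0,1\}$-valued. The next lemma, proved in the Appendix, says that Test 1 singles out direct sums.

**Lemma 5** *Let $f:\mathcal A\to[0,1]$ be symmetric.*

(a) *We have $\mathrm{adv}(f)\le2^{-q}+o(1)$.*

(b) *For every $\zeta>0$ there is a rational $\tau\in(0,1)$, depending only on $d$ and $\zeta$, such that the following holds for all large enough $L$. If $\mathrm{adv}(f)\ge2^{-q}-\tau$, then $\mathbb E|f-h|\le\zeta$ for some direct sum $h$.*

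**Lemma 6** *If $h$ is a direct sum of $w$, then*
$$\mathrm{adv}(h)=2^{-q}+o(1)\quad\text{and}\quad \mathrm{adv}_a(h)=2^{-q'}\bigl(1-2\,\mathrm{viol}_a(w)\bigr)+o(1).$$

**Proof:** Since $w$ is nonconstant, it takes each value with probability at least $2^{-d}$. Hence $\mathbb Eh=1/2+o(1)$. Also, $w$ differs at two independent uniform points with probability at least $2^{-d}$.

In Test 1, the vector $(h(\mathrm{row}_i))_i$ always has even parity. With probability $1-o(1)$ some $j$ has $w(B^0_j)\ne w(B^1_j)$, and then the vector is uniform among the even ones. So it is all ones with probability $2^{1-q}+o(1)$.

In Test 2, fix the check. By Fact 2(b), the vector has odd parity exactly when $w$ violates the check. Consider a nonempty proper subset $I$ of the rows. In each column, the values of $w$ are not all equal with probability at least $2^{-d}$. In that case, the random order gives their sum over $I$ each parity with probability at least $1/q'!$.

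The columns are independent, so the sum of the vector over $I$ has bias $o(1)$. Thus the vector is $o(1)$-close to uniform on its parity class. Averaging over the check, it is all ones with probability $2^{1-q'}(1-\mathrm{viol}_a(w))+o(1)$. ■

For a weighted family of sets, the *coverage* of $Z$ is the total weight of the members that meet $Z$.

**Lemma 7 (Set Families)** *There are constants $L$ and $\rho\in[0.99,1)$ for which we can construct, for each claim $a$, a family $\mathcal G_a$ of subsets of $\mathcal A$ of total weight at most $1.01$, whose coverage satisfies:*

(a) *if $a$ is true, then $\mathrm{cov}_a(T)\le\rho/\sqrt2$;*

(b) *if $a$ is false, then $\mathrm{cov}_a(Z)\ge\sqrt{\mu(Z)}$ for every $Z\subseteq\mathcal A$.*

**Proof:** Let $\Delta=2^{-q'}\sigma/100$ and $\zeta=\Delta/(2q')$, and take $\tau$ from Lemma 5. Given $Z$, let $f$ be the indicator of $\mathcal A\setminus Z$ averaged over all permutations of the $r$ coordinates. Put
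$$\Psi_a(Z)=\mathrm{adv}(f)+\tau\,\mathrm{adv}_a(f),\qquad \psi=2^{-q}+\tau(2^{-q'}-70\Delta).$$

Suppose $a$ is false. If $\mathrm{adv}(f)<2^{-q}-\tau$, then $\Psi_a(Z)\le2^{-q}\le\psi$. Otherwise $f$ is $\zeta$-close to a direct sum $h$. Since the rows are uniform, $\mathrm{adv}_a(f)\le\mathrm{adv}_a(h)+2q'\zeta$. Lemmas 4, 5 and 6 now give
$$\Psi_a(Z)\le2^{-q}+\tau(2^{-q'}-71\Delta)+o(1).$$
If $a$ is true and $Z=T$, then $f$ is a direct sum of $w_*$, so $\Psi_a(T)\ge2^{-q}+\tau(2^{-q'}-54\Delta)-o(1)$. We can therefore fix $L$ so that
$$\Psi_a(Z)\le\psi\ \text{ for false } a \text{ and all } Z,\qquad \Psi_a(T)\ge\psi+\tau\Delta\ \text{ for true }a. \tag{3.1}$$

Expand $1-\sqrt{1-x}=\sum_{j\ge1}\gamma_jx^j$. The $\gamma_j$ are positive rationals with sum $1$, and
$$\sqrt\beta=\sum_{j\ge1}\gamma_j\bigl(1-(1-\beta)^j\bigr).$$
So if we spread weight $\gamma_j$ over sets of $j$ independent uniform claims, for every $j$, then the coverage of $Z$ is exactly $\sqrt{\mu(Z)}$.

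Let $\pi=\min\{\gamma_q,\gamma_{q'},0.01\}$, and choose $j_0\ge q'$ with $2^{-j_0}\le\pi\tau\Delta/2$. We obtain $\mathcal G_a$ by making three changes.

- Move weight $\pi$ from $j=q$ to the set of rows of Test 1, and weight $\pi\tau$ from $j=q'$ to the set of rows of Test 2. In both cases, first permute the entries of each row independently at random.
- Move all the weight with $j>j_0$ to the single set $\mathcal A$.
- Give $\mathcal A$ additional weight $\pi\psi$.

The total weight is $1+\pi\psi\le1.01$. The permuted rows all avoid $Z$ with probability $\mathbb E\prod_i f(\mathrm{row}_i)$. Hence a nonempty $Z$ of measure $\beta$ has
$$\mathrm{cov}_a(Z)=\sqrt\beta+\sum_{j>j_0}\gamma_j(1-\beta)^j+\pi\bigl(\psi-\Psi_a(Z)\bigr).$$
Both parts follow from (3.1), with $\rho=1-\pi\tau\Delta/2$. ■

### 3.3 Letting the Coordinates Control Each Other

Taking products would amplify the gap in Lemma 7. By itself, however, it would also give low coverage to enlargements of $T^t$, such as $T^{t/2}\times\mathcal A^{t/2}$. To prevent this, we let each coordinate in turn choose the family used on all the others. A single false coordinate then removes the entire advantage.

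**Lemma 8** *For every $t\ge5$ we can construct a weighted hypergraph $\mathcal H$ on $X=\mathcal A^t$ such that:*

(a) *if there is no solution, then $\mathrm{cut}_{\mathcal H}(Z)\ge\sqrt{bal(Z)}$ for all $Z\subseteq X$;*

(b) *if there is a solution, the same bound holds whenever $bal(Z)\ge16\cdot2^{-t}$, while*
$$\mathrm{cut}_{\mathcal H}(T^t)\le9t^2\rho^t2^{-t/2}.$$

**Proof:** For every $i\in[t]$ and $a\in\mathcal A$, consider the boxes $E_1\times\dots\times E_t$ with $E_i=\{a\}$ and $E_j\in\mathcal G_a$ for $j\ne i$. Give each box the product of the weights of these $E_j$, divided by $|\mathcal A|$. Let $\mathrm{cov}$ denote coverage by all the boxes.

To form $\mathcal H$, add a uniform point of $X$ to each box, dividing the weight equally among the choices, and multiply all weights by $4t$. Then add the hyperedge $X$ with weight $2^{-t}$.

We first show that Lemma 7(b) survives products. For a false $a$ and any $g\ge0$ on $\mathcal A$,
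$$\sum_{E\in\mathcal G_a}\mathrm{wt}(E)\max_Eg=\int_0^\infty\mathrm{cov}_a(\{g>\theta\})\,d\theta\ \ge\int_0^\infty\|1_{g>\theta}\|_2\,d\theta\ \ge\|g\|_2 .$$
For a product, moving the maximum over the first coordinate outside the sum over the remaining factors can only decrease the left side. By induction, the inequality holds for every power of $\mathcal G_a$.

Now let $0<\beta=\mu(Z)\le1/2$, and write $\beta_i(a)=\mu(Z\mid x_i=a)$. We have shown that
$$\mathrm{cov}(Z)\ge\sum_{i=1}^t\mathbb E_a\Bigl[1_{a\notin T}\sqrt{\beta_i(a)}\Bigr].$$
Let $D_i=\{a:\beta_i(a)>t\beta\}$, so that $\mu(D_i)\le1/t$. The points with $x_i\in T\cup D_i$ for every $i$ have measure at most $(\mu(T)+1/t)^t$. Suppose that
$$\beta\ge2(\mu(T)+1/t)^t. \tag{3.2}$$
Then $\sum_i\mathbb E_a[1_{a\notin T\cup D_i}\,\beta_i(a)]\ge\beta/2$. Outside $D_i$ we have $\sqrt{\beta_i(a)}\ge\beta_i(a)/\sqrt{t\beta}$, so $\mathrm{cov}(Z)\ge\sqrt\beta/(2\sqrt t)$. The added point lies outside $Z$ with probability at least $1/2$. Therefore $\mathrm{cut}_{\mathcal H}(Z)\ge2t\,\mathrm{cov}(Z)\ge\sqrt\beta$.

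If there is a solution, the right side of (3.2) is at most $2e^22^{-t}<16\cdot2^{-t}$. If there is none, it equals $2t^{-t}$. In that case any smaller $\beta$ has $\sqrt\beta\le2^{-t}$, and the hyperedge $X$ gives the bound. Sets of measure above $1/2$ are handled by taking complements.

For the upper bound, a box meets $T^t$ only if $a$ is true and every other factor meets $T$. Such boxes have total weight at most $\frac t2(\rho/\sqrt2)^{t-1}$. The added point lies in $T^t$ for total weight at most $t(1.01/2)^t$. Each of these is at most $t(\rho/\sqrt2)^t$, and also $2^{-t}\le(\rho/\sqrt2)^t$. Hence $\mathrm{cut}_{\mathcal H}(T^t)\le(8t^2+1)(\rho/\sqrt2)^t$. ■

### 3.4 From Small Sets to Sparse Cuts

Lemma 8 compares the cut of a set with the *square root* of its measure. Passing to unordered tuples turns this into a statement about sparsity. For $S\subseteq X^M$ and $z\in X^{M-1}$, let $S_z=\{x:(z,x)\in S\}$.

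**Lemma 9** *If $S\subseteq X^M$ is symmetric, then*
$$\mu(S)(1-\mu(S))\le\sqrt M\;\mathbb E_z\sqrt{bal(S_z)}.$$

**Proof:** Let $f=1_S$. For fixed $x_1,\dots,x_{j-1}$, let $s_j$ be the standard deviation of $\mathbb E[f\mid x_1,\dots,x_j]$ as a function of $x_j$. Then $\mathrm{Var}f=\sum_j\mathbb Es_j^2$.

Fact 2(d) gives $s_j\le1/(2\sqrt{M-j+1})$ pointwise. Standard deviation is convex and $f$ is symmetric, so also $\mathbb Es_j\le\mathbb E_z\sqrt{bal(S_z)}$. Multiply these two bounds and use $\sum_{i=1}^M1/(2\sqrt i)\le\sqrt M$. ■

**Proof of Theorem 3:** Choose an even $t=O(\log K)$ with $2^t\ge1024K^2$ and $1152K^2t^2\rho^t\le1$. Let $M=2^t/(256K^2)$, which is a perfect square. The vertex set is $X^M$.

On each line $\{z\}\times X$, place a copy of $\mathcal H$ with weights multiplied by $2K\sqrt M/|X|^{M-1}$. Also join any two distinct tuples that differ by a transposition, using an edge of weight $K$. The result is connected.

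Since $\log|\mathcal A|=O(N^\delta)$ and $M=K^{O(1)}$, the size and running time are as stated. The weights in the families $\mathcal G_a$ have a common denominator $2^{O(N^\delta)}$, so the final weights can be written in unary within the same bound.

A non-symmetric set cuts an edge of weight $K$, and so has sparsity at least $4K$. A symmetric set has
$$\mathrm{cut}(S)=2K\sqrt M\;\mathbb E_z\,\mathrm{cut}_{\mathcal H}(S_z).$$
If there is no solution, Lemmas 8 and 9 give $\Phi(S)\ge2K$.

If there is a solution, then $\mathrm{cut}_{\mathcal H}(Z)\ge\sqrt{bal(Z)}-4\cdot2^{-t/2}$ for all $Z$. Since $4\sqrt{M2^{-t}}=1/(4K)$, Lemma 9 gives
$$\mathrm{cut}(S)\ge2K\Bigl(\mu(S)(1-\mu(S))-\frac1{4K}\Bigr).$$
When $bal(S)\ge1/K$ we have $\mu(S)(1-\mu(S))\ge1/(2K)$, and hence $\Phi(S)\ge K$.

Finally, let $S$ consist of the tuples with at least one entry in $T^t$. Its measure lies between $1/(512K^2)$ and $1/(256K^2)$. Each $S_z$ is $X$ or $T^t$, so $\mathrm{cut}(S)\le\frac98t^2\rho^t$. Thus $\Phi(S)\le1152K^2t^2\rho^t\le1$. ■

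### 3.5 Hardness of Finding the Target

**Theorem 10 (Hypergraph Cuts)** *Fix $\lambda<1/4$. Suppose a randomized polynomial-time algorithm achieves error $\lambda$ for hypergraph sparsest cut under the $(c,\epsilon)$-property.*

(a) *If this holds for some constants $c>1$ and $\epsilon>0$, then $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{BPTIME}(2^{N^\delta})$.*

(b) *There is an absolute constant $\gamma>0$ such that if this holds for $c=1/\epsilon=(\log n)^\gamma$, then randomized ETH is false.*

**Proof:** Decreasing $\epsilon$ only strengthens the property, so assume $\epsilon<1/4-\lambda$. Let $K$ be the least power of four with $\eta:=c/\sqrt K\le\epsilon/2$. Apply Theorem 3 to get a hypergraph on a set $V$.

Form a hypergraph on $V\times\{0,1\}$. Each layer is a copy of the original with its weights halved. For each $v$, join $(v,0)$ to $(v,1)$ by an edge of weight $\sqrt K/(4|V|)$. A set $S$ with layers $S_0,S_1\subseteq V$ then has
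$$\mathrm{cut}(S)=\frac{\mathrm{cut}(S_0)+\mathrm{cut}(S_1)}2+\frac{\sqrt K}4\,\mu(S_0\triangle S_1).$$
Let $\beta=(bal(S_0)+bal(S_1))/2$. This is the fraction of points on which $S$ differs from the nearest union of layers.

*No solution.* The bisection $V\times\{0\}$ has sparsity $\sqrt K$. So a $c$-approximate $S$ satisfies $K\beta/2\le\mathrm{cut}(S)\le c\sqrt K/4$, which gives $\beta\le\eta$. If the nearest union of layers were empty or everything, we would have $\Phi(S)\ge K/2>c\sqrt K$. Hence the $(c,\epsilon)$-property holds with this bisection as the target.

*One solution.* Taking the sparse set in both layers shows that $\mathrm{OPT}\le1$. So a $c$-approximate $S$ has $\mathrm{cut}(S)\le c/4$, and $\mathrm{cut}(S_i)\le c/2$ in each layer. Theorem 3(b) then gives $bal(S_i)\le c/K\le\eta$. If the nearest union were a single layer, we would have $\mathrm{cut}(S)\ge\sqrt K/8>c/4$. Hence $bal(S)\le\eta$. The property therefore holds with any optimal cut as the target.

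The algorithm's output has $bal>1/4$ in the first case and $bal<1/4$ in the second. So it distinguishes the two cases. For constant $c$ and $\epsilon$ this takes time $2^{O(N^\delta)}$, where $\delta>0$ is arbitrary. Repetition and Fact 2(a) give (a).

For (b), start with a 3SAT formula on $N_0$ variables, so that $N=\mathrm{poly}(N_0)$. Fix $\delta$ with $N^\delta=O(N_0^{1/4})$. Run the reduction with $c=1/\epsilon=N_0^{1/(16b)}$, which gives $K^b=O(N_0^{1/4})$. The instance has size $2^{O(\sqrt{N_0})}$. For large $N_0$ it has the property required in (b), with $\gamma=1/(16b)$. Thus 3SAT can be decided in randomized time $2^{O(\sqrt{N_0})}$. ■

## 4 The Directed and Vertex Cut Problems

The usual gadgets for hyperedges carry the result over. We only need to make sure that the gadget vertices create no new near-optimal cuts.

**Theorem 11** *Both parts of Theorem 10 also hold for directed sparsest cut and for vertex sparsest cut.*

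**Proof:** Take the instance of Theorem 10 with parameters $(2c,\epsilon/2)$. Scale its weights to integers and regard it as an unweighted hypergraph with $F$ hyperedges, counted with multiplicity. Replace each vertex by a *block* of $Q$ vertices, where $Q$ is a sufficiently large polynomial in $c$, $F$ and $1/\epsilon$.

- *Directed cuts.* For each hyperedge $e$, add an arc $e^-\to e^+$ of weight $1$. Add arcs of weight $Q$ from the vertices of the blocks of $e$ to $e^-$, from $e^+$ to those vertices, and in both directions between any two vertices of a block.
- *Vertex cuts.* Make each block a clique. For each $e$, add one vertex adjacent to all the vertices in the blocks of $e$.

Any hypergraph cut $Z$ lifts to a cut of the same cost. In the directed case, take the blocks of $Z$, each $e^-$ with $e\cap Z\ne\emptyset$, and each $e^+$ with $e\subseteq Z$. In the vertex case, take the blocks of $Z$ and the vertex of each $e\subseteq Z$. For large $Q$, lifting increases sparsity by a factor of at most $\sqrt2$. Lifting a bisection shows that the new optimum is at most $6F$.

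Now let $S$ be $c$-approximate, so that $\mathrm{cut}(S)\le2cF<Q$. Let $Z$ be the set of vertices whose blocks meet $S$. In the directed case these blocks lie entirely in $S$. In the vertex case, any of their vertices outside $S$ is counted in $\mathrm{cut}(S)$. So $S$ differs from the union of these blocks in $O(cF)$ vertices.

Each hyperedge $e$ cut by $Z$ contributes $1$ to $\mathrm{cut}(S)$. In the directed case, $e^-\in S$ and $e^+\notin S$. In the vertex case, the vertex of $e$ has a neighbor in $S$, and it cannot lie in $S$, since an entire block would then be counted. Thus $\mathrm{cut}(S)\ge\mathrm{cut}(Z)$.

The new graph is connected, and strongly so in the directed case, so $\mathrm{cut}(S)\ge1$. If $Z$ were empty or everything, we would get $\Phi(S)=\Omega(Q/(cF))>6cF$, a contradiction. Hence $Z$ is a cut, and for large $Q$ we have $\Phi(Z)\le\sqrt2\,\Phi(S)$.

It follows that $Z$ is $2c$-approximate. So the new instance has the $(c,\epsilon)$-property with respect to the lifted target. That target has $bal\le\epsilon$ if there is a solution and $bal\ge1/2-\epsilon$ if there is none. We finish as in Theorem 10. ■

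## 5 The Normalized Cut and Ratio Cut Problems

We now turn to edge cuts in weighted undirected graphs. The *$K$-gap problem* is to distinguish, given a graph $G$ and a number $a>0$, minimum sparsity at most $a$ from minimum sparsity at least $Ka$. Theorem 1.1 of the preprint [Ope26] states that this is NP-hard for every constant $K$. Given that theorem, the algorithms considered below cannot exist unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Up to a fixed scale factor, the *normalized cut* value of $S$ is $\mathrm{cut}(S)/(\nu(S)(1-\nu(S)))$. Here the *volume* $\nu(S)$ is the fraction of the total weighted degree that lies in $S$. Error is still measured by counting points, and the next proof relies on the difference between the two measures.

**Theorem 12 (Normalized Cut)** *Fix $1<c<3$, $\epsilon>0$ and $\lambda<1/4$. There is a constant $K$ such that the $K$-gap problem reduces in polynomial time to achieving error $\lambda$ for two-way normalized cut under the $(c,\epsilon)$-property.*

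**Proof:** Assume $\epsilon<1/4-\lambda$. Fix rationals $c'\in(c,3)$ and $\eta>0$ with $\eta\le1/c'-1/3$ and $3(1-\eta)^2/(1+\eta)\ge c'$. Let $j=\lceil\log_2(1/\eta)\rceil$ and $K=j/\eta^2$. Scale $G$ so that $a=\eta/j$.

Let $J$ be the $j$th Cartesian power of $G$. Weight it so that the cut of a set is the sum, over the $j$ directions, of its average cut on the lines in that direction. There are two cases.

- In the *expanding* case, the Efron–Stein inequality shows that every cut of $J$ has sparsity at least $Ka=1/\eta$.
- In the *sparse* case, let $Z_*$ be the $j$th power of the smaller side of a sparsest cut of $G$. Then $\mu(Z_*)\le\eta$ and $\mathrm{cut}_J(Z_*)\le\eta\,\mu(Z_*)$.

Add two nodes $B$ and $B'$, joined by an edge of weight $1/c'$. Join $B'$ to all vertices of $J$ by edges of equal weight and total weight $1$. For now, assign volume $\eta$ to $B$, volume $0$ to $B'$, and volume $1-\eta$ uniformly to $J$.

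Describe a cut by the side that omits $B'$. Let $Z$ be its part in $J$, and let $z=\mu(Z)$. According to whether $B$ and $B'$ are together or apart, its value is
$$\frac{z+\mathrm{cut}_J(Z)}{\nu(1-\nu)}\ \text{ with }\nu=(1-\eta)z,\qquad\text{or}\qquad\frac{1/c'+z+\mathrm{cut}_J(Z)}{\nu(1-\nu)}\ \text{ with }\nu=\eta+(1-\eta)z.$$

In the expanding case, $z+\mathrm{cut}_J(Z)\ge z(\eta+1-z)/\eta$. So every cut keeping the two nodes together has value at least $1/(\eta(1-\eta))$. This is $c'$ times the value of the cut $\{B\}$.

In the sparse case, $Z_*$ gives a cut that keeps them together and has value at most $(1+\eta)/(1-\eta)^2\le3/c'$. Every cut that separates them has value at least $3$, because
$$1/c'+z\ \ge\ 1/3+\nu\ =\ 3\nu(1-\nu)+3(\nu-1/3)^2.$$

It remains to realize the volumes. Replace each vertex of $J$ by a clique on two points. Replace $B$ and $B'$ by cliques of equal size that together hold at least a $1-\epsilon/2$ fraction of all points. Attach each old edge to one point in each of its two cliques. Give the edges inside $B'$ weight $\Lambda$. Give every other clique uniform weights, with total internal degree $\Lambda^2$ times its assigned volume.

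Take $\Lambda$ large; polynomially many bits suffice. Cuts that split a clique or isolate $B'$ are then far from optimal. All other cuts have the values above, up to a factor as close to $1$ as we wish.

Since $c<c'$, every $c$-approximate cut separates $B$ from $B'$ in the expanding case, and keeps them together in the sparse case. The $(c,\epsilon)$-property therefore holds in both cases, with an optimal cut as the target. Comparing $bal$ of the output with $1/4$ distinguishes them. ■

The *ratio cut* value of a partition into three nonempty clusters is $\sum_i\mathrm{cut}(C_i)/|C_i|$. With a third cluster available, simple padding handles every $c$.

**Theorem 13 (Three-Way Ratio Cut)** *Fix $c>1$, $\epsilon>0$ and $\lambda<1/4$. There is a constant $K$ such that the $K$-gap problem reduces in polynomial time to achieving error $\lambda$ for three-way ratio cut under the $(c,\epsilon)$-property.*

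**Proof:** Assume that $c$ is an integer and $\epsilon<1/4-\lambda$, and let $K=9c^2$. Suppose $G$ has $n_0$ vertices. Add two cliques $B$ and $B'$ of size $Q\ge n_0/\epsilon$, with edges too heavy for a near-optimal solution to cut. Join them to each other by one edge of weight $2cQa/n_0$.

A clustering that separates $B$ from $B'$ costs at least $2ca/n_0$, and $\{G,B,B'\}$ costs $4ca/n_0$. In the sparse case, splitting $G$ and keeping $B\cup B'$ whole costs at most $a/n_0$. So every $c$-approximation keeps $B$ and $B'$ together.

In the expanding case, a clustering that keeps them together has two clusters inside $G$. The smaller one costs at least $Ka/(2n_0)>4c^2a/n_0$. So every $c$-approximation separates $B$ from $B'$.

The property holds in both cases, with an optimal clustering as the target. The largest output cluster holds more than $3/4$ of the points exactly in the sparse case. ■

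## 6 Conclusions and Open Questions

For $k$-median and $k$-means, approximation stability with any constant $c>1$ can replace an approximation algorithm. For hypergraph, directed and vertex sparsest cut no constant suffices, assuming that NP has no subexponential-time randomized algorithms.

The main remaining question is two-way sparsest edge cut in undirected graphs. Section 3.5 adds only ordinary edges, so a version of Theorem 3 for graphs would settle it. Our proof needs hyperedges to obtain the square root in Lemma 7.

It would also be interesting to know whether these problems become tractable when all target clusters are large, and whether $c=3$ is a true threshold for normalized cut. Finally, one would like to base Theorems 10 and 11 on polynomial-time reductions.

## A Appendix

**Proof of Lemma 5:** Condition on Steps 1 and 2 of Test 1, and define $f_i(\omega)=f(A_i,B^\omega)$ on $\mathbb F_2^s$. Fourier expansion gives
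$$\mathbb E\prod_if_i(\omega^{(i)})=\prod_i\hat f_i(\emptyset)+\sum_{I\ne\emptyset}\prod_i\hat f_i(I). \tag{A.1}$$
Each $f_i$ has variance at most $1/4$. By Cauchy–Schwarz, the last sum is at most $2^{-q}$. To prove (a), it therefore suffices to show that
$$\mathbb E\prod_i\hat f_i(\emptyset)=(\mathbb Ef)^q+o(1). \tag{A.2}$$

*Removing the dependence on $B^0$ and $B^1$.* Let $F(A)=\mathbb E_Bf(A,B)$, with $B$ uniform in $\Omega^s$. Let $v(j)$ be the second moment of the function obtained from $f$ by averaging out $j$ coordinates. By symmetry it does not matter which ones. The sequence $v(j)$ is nonincreasing and lies in $[0,1]$.

Given $A_i$, the mean of $\hat f_i(\emptyset)$ is $F(A_i)$. Two independent choices of $\omega$ differ in $D\sim\mathrm{Bin}(s,1/2)$ places, so $\mathbb E\hat f_i(\emptyset)^2=\mathbb Ev(D)$. Chebyshev's inequality gives $\Pr[D<s/4]\le4/s$. Hence, for fixed $s$,
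$$\mathbb E\bigl(\hat f_i(\emptyset)-F(A_i)\bigr)^2=\mathbb Ev(D)-v(s)\le v(s/4)-v(s)+4/s.$$
The differences telescope over the $L$ choices of $s$, so the average is at most $1/L+4^{L+1}/r=o(1)$. We may thus replace each $\hat f_i(\emptyset)$ in (A.2) by $F(A_i)$.

*Making the $A_i$ independent.* The $r-s$ columns of $(A_1,\dots,A_q)$ are independent random cubes in $\Omega$. Replace them one at a time by columns of $q$ independent points.

Fix all columns other than the one being replaced. The $i$th factor is then a function $m_i+\phi_i(p_i)$ of that column's $i$th entry $p_i$, where $m_i\in[0,1]$, $\mathbb E\phi_i=0$ and $|\phi_i|\le1$. The function $f$ is symmetric in $p_i$ and the $s$ coordinates averaged out in $F$. So Fact 2(d) gives $\|\phi_i\|_2\le s^{-1/2}$.

Expand the product. Under full independence, every term containing some $\phi_i$ has mean zero. For a cube, the terms containing one or two of them also have mean zero, by pairwise independence. A term containing $\phi_i\phi_j\phi_k$ has absolute mean at most
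$$\|\phi_i\phi_j\|_2\|\phi_k\|_2=\|\phi_i\|_2\|\phi_j\|_2\|\phi_k\|_2\le s^{-3/2}.$$
The total change over all columns is at most $r2^qs^{-3/2}\le2^q8^L/\sqrt r=2^{q-L}$. Once the $A_i$ are independent, the mean of the product is $(\mathbb Ef)^q$. This proves (A.2), and hence (a).

*Near equality.* For (b), take $L$ large enough that the error in (A.2) is at most $\tau$. Below, "close" and "almost always" refer to errors that tend to zero with $\tau$, at a rate depending only on $d$.

Let $g_i=1-2f_i$, and let $\Theta=\sum_{I\ne\emptyset}\prod_i\hat g_i(I)$. Then $\Theta\le1$, while (A.1) and (A.2) give $\mathbb E\Theta\ge1-2^{q+1}\tau$. Fix a value of $s$ for which this lower bound holds. Then $\Theta$ is almost always close to $1$.

Consider such an outcome. Since $\sum_I|\hat g_1(I)\hat g_2(I)|\le1$, some $I_0\ne\emptyset$ has $|\hat g_3(I_0)|\ge\Theta$. By Parseval's identity, every other coefficient of $g_3$ has absolute value at most $\sqrt{1-\Theta^2}$. So the terms with $I\ne I_0$ contribute at most $\sqrt{1-\Theta^2}$ in total, and $\prod_i\hat g_i(I_0)$ is close to $1$. Thus each $g_i$ is close in $L_1$ to $\pm\chi_{I_0}$, where $\chi_{I_0}$ is the corresponding character, and the signs multiply to $1$.

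Let $h$ be $f$ rounded to $\{0,1\}$; it is symmetric. With sums taken modulo $2$, we conclude the following.

(i) The function $h$ is close to $f$, and $\mathbb Eh$ is close to $1/2$.

(ii) Almost always, $\sum_ih(\mathrm{row}_i)=0$.

(iii) For independent uniform $A,A'\in\Omega^{r-s}$ and $B,B'\in\Omega^s$, almost always
$$h(A,B)+h(A,B')+h(A',B)+h(A',B')=0.$$

For (iii), take $A=A_1$, $A'=A_2$, $B=B^\omega$ and $B'=B^{\bar\omega}$, where $\omega$ is uniform and $\bar\omega$ is its complement.

Fixing good values of $A'$ and $B'$ in (iii) shows that $h$ is close to a function $h_1(A)+h_2(B)$. By (ii), the independent bits $\sum_ih_1(A_i)$ and $\sum_ih_2(B^{\omega^{(i)}})$ almost always agree. So each is almost always equal to a fixed value.

That value is $0$. Indeed, given the first $d$ directions of the cube, its two faces are independent and identically distributed. Hence $\mathbb E(-1)^{\sum_ih_1(A_i)}$ is an average of squares, and cannot be negative. By Fact 2(c), $h_1$ is close to a polynomial $P_1$ of degree at most $d$.

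Write $A=(A^\circ,C)$ with $C\in\Omega^s$, which is possible since $s\le r/4$. By the symmetry of $h$, almost always
$$P_1(A^\circ,C)+h_2(B)=P_1(A^\circ,B)+h_2(C).$$
Fixing good values of $A^\circ$ and $C$ shows that $h_2$ is close to a polynomial $P_2$ of degree at most $d$. So $h$ is close to $P=P_1(A)+P_2(B)$.

Once this distance is below $2^{-d-1}$, permuting the $r$ coordinates of $P$ gives a polynomial at distance less than $2^{-d}$ from $P$. By Fact 2(b), $P$ is therefore symmetric. No monomial of $P$ involves both the first and the last coordinate. By symmetry, no monomial involves two different coordinates.

Hence $P$ equals $w^\oplus$ plus a constant, for some $w\in\mathcal P$. By (i), $w\ne0$. So $P$ is a direct sum, and for small enough $\tau$ we have $\mathbb E|f-P|\le\zeta$. ■
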